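# One-Way Distillable Randomness of Separable States: Second-Order Asymptotics and the Advantage of Collective Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** The one-way distillable randomness of a bipartite state is the amount of uniform shared randomness that two parties can extract from it, net of what the sender communicates. Here we determine its second-order asymptotics for every finite-dimensional separable state whose optimal single-copy measurements all have positive information variance. The sender may measure her $n$ systems jointly. We find that the coefficient of $\sqrt n$ is given by a decision problem for finitely many bosonic modes in a Gaussian state. The coefficient has the familiar form $\sqrt V\,\Phi^{-1}(\varepsilon)$ if all optimal measurements have the same variance, or if a certain Lagrange multiplier vanishes. Otherwise, at every error $\varepsilon\in(0,1)$, it is strictly larger than the coefficient obtained by repeating an optimal measurement. We then exhibit a state of two qubits and a classical register for which collective measurements beat all unentangled ones, adaptive or not, by a term of order $\sqrt n$, although the accessible information is additive. We also show that, on the same class of states, the measured smooth $F$-min-mutual-information bound of Nuradha and Wilde is tight to second order.

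## I. Introduction

### A. Background

Shared randomness is one of the simplest resources that distant parties can obtain from a correlated state. Suppose that Alice and Bob hold $\rho_{AB}^{\otimes n}$, that Alice sends one message, and that its length is subtracted from their yield. Devetak and Winter [1] showed that, for separable states, the optimal rate is the Henderson–Vedral correlation [2]
$$J:=\max_{M}I(X;B),$$
where $X$ is the outcome of a measurement $M$ on one copy of $A$. They also showed that $J$ is additive on these states, so joint measurements give no more mutual information than separate ones. When $B$ is classical, $J$ is the accessible information.

Building on [3], Nuradha and Wilde [4] bounded the yield $R^\varepsilon$ at infidelity $\varepsilon$ by means of the fidelity-based smooth min-relative entropy. For a classical sender with a uniform marginal, they obtained
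$$R^\varepsilon(\rho_{XB}^{\otimes n})=nI(X;B)+\sqrt{nV(X;B)}\,\Phi^{-1}(\varepsilon)+O(\ln n).\tag{1}$$
They observed that feedback does not improve (1), and they contrasted this with channel coding. There, a sender who learns through feedback how the transmission is going can switch between optimal input distributions of small and large variance [5]. A classical source leaves her no such choice.

A quantum source does leave her a choice, because several measurements can attain $J$ with different variances. This suggests the following question. *Without hearing from Bob, can Alice find out from her own systems whether the block is going well, and choose her measurement accordingly? If so, what is the best that she can do?*

The closest results concern channels. Tomamichel and Tan [6] found the second-order classical capacity for product codewords. Song and Fang [7] recently proved matching converses for entangled codewords over several classes of channels, including entanglement-breaking ones. In those problems the average input is free, and product codewords are optimal to second order. In ours the average input is fixed by the state, and this constraint changes the answer.

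Switching between two variances without feedback does occur in joint source–channel coding, where the encoder sees the self-information of a classical source. It produces the switched Gaussian convolution of Yaguchi and Hayashi [8], which was extended to classical–quantum channels in [9]. For randomness distillation itself, Wilde [10] has given further one-way converse bounds and a separation between one-way and two-way rates. To our knowledge, the second-order term was not known for general separable states, even with $B$ classical.

### B. Contributions

Let $V_-$ and $V_+$ be the smallest and largest values of $V(X;B)$ among the measurements that attain $J$. For every separable state with $V_->0$, we prove that
$$R^\varepsilon(\rho_{AB}^{\otimes n})=nJ+\sqrt n\,\Psi^{-1}(1-\varepsilon)+o(\sqrt n)$$
(Theorem 2).

The function $\Psi$ is built from single-copy data. The maximization defining $J$ has a unique Lagrange multiplier $H$, which is an observable on a system purifying $A$. In the limit, the fluctuation of the information is the sum of two parts. One is the fluctuation of $H$, which Alice can probe but cannot change. The other is independent Gaussian noise, whose variance she selects through her choice of measurement. The function $\Psi$ is the value of the resulting decision problem.

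We show that probing helps exactly when $H\neq0$ and $V_-<V_+$ (Theorem 1). In that case $\Psi$ is at most the switched Gaussian convolution that corresponds to perfect knowledge of $H$, with equality exactly when $H$ commutes with the state of the purifying system. We then give an explicit state for which the gain requires measurements entangled across copies (Theorem 3).

Our one-shot bounds also extend (1) to nonuniform classical–quantum states of positive variance, as conjectured in [4] (Remark 1).

### C. Organization

Section II fixes notation, and Section III reduces distillation to a testing problem. Section IV introduces $H$ and $\Psi$ and derives their properties. Section V proves the second-order expansion. Section VI compares collective and unentangled measurements, and Section VII concludes. The appendices contain three deferred proofs.

## II. Preliminaries

### A. Basic Concepts and Notation

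The systems $A$ and $B$ are finite dimensional, all POVMs have finitely many outcomes, and logarithms are natural. A *test* is an operator $0\le\Lambda\le I$. We write $G$ for a standard normal variable independent of everything else, $\Phi$ for its distribution function, and $\eta:=n^{-1/2}$.

Restricting to supports, we assume that $\rho_A>0$ and $\sigma:=\rho_B>0$. Let $|\Omega\rangle=\sum_i\sqrt{\lambda_i}\,|i\rangle_A|i\rangle_C$ purify $\rho_A$, with $C\cong A$, and let $\rho_C$ be its marginal. Transposes refer to this Schmidt basis. There is a unique channel $\mathcal N$ from $C$ to $B$ that maps $|\Omega\rangle\langle\Omega|$ to $\rho_{AB}$. If $\rho_{AB}=\sum_z\alpha_z\otimes\sigma_z$ is separable, with $\alpha_z\ge0$ and states $\sigma_z$, then
$$\mathcal N(\omega)=\sum_z\operatorname{Tr}[E_z\omega]\,\sigma_z,\qquad E_z:=(\rho_A^{-1/2}\alpha_z\rho_A^{-1/2})^T.\tag{2}$$

POVMs $\{M_x\}$ on $A$ correspond to ensembles $\{w_x,\omega_x\}$ on $C$ with average $\rho_C$, through $w_x\omega_x=\sqrt{\rho_C}\,M_x^T\sqrt{\rho_C}$. Define
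$$f(\omega):=D(\mathcal N(\omega)\Vert\sigma),\qquad \mu(\omega):=\operatorname{Tr}\big[\mathcal N(\omega)(\ln\mathcal N(\omega)-\ln\sigma-J)^2\big].$$
Both are continuous functions of $\mathcal N(\omega)$, and $I(X;B)=\sum_xw_xf(\omega_x)$.

We call a POVM *optimal* if $I(X;B)=J$. Its mutual information variance is then $V(X;B)=\sum_xw_x\mu(\omega_x)$. The convex hull of the triples $(\omega,f(\omega),\mu(\omega))$ is compact. Hence optimal POVMs exist, and their variances fill a compact interval $[V_-,V_+]$. We set $V_\varepsilon:=V_-$ for $\varepsilon\le1/2$ and $V_\varepsilon:=V_+$ otherwise.

### B. Randomness Distillation and Divergences

In a one-way protocol, Alice measures $A$ and obtains $K\in[d]$ and $L\in[d_L]$. She sends $L$, and Bob measures $B$ to obtain $K'\in[d]$. The *yield* is $\ln(d/d_L)$. The fidelity $F$ with a uniform, perfectly correlated pair satisfies
$$\sqrt F=\sum_k\sqrt{\Pr\{K=K'=k\}/d}.\tag{3}$$
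As in [3], [4], $R^\varepsilon(\rho_{AB})$ is the supremum of the yield subject to $F\ge1-\varepsilon$.

With $F(\omega,\tau):=\Vert\sqrt\omega\sqrt\tau\Vert_1^2$, the smooth min-relative entropy and its fidelity-based variant are
$$D^\varepsilon_{\min}(\omega\Vert\tau):=-\ln\inf_{\Lambda}\{\operatorname{Tr}[\Lambda\tau]:\operatorname{Tr}[\Lambda\omega]\ge1-\varepsilon\},$$
$$D^\varepsilon_{\min,F}(\omega\Vert\tau):=-\ln\inf_{\tilde\omega}\{F(\tilde\omega,\tau):F(\tilde\omega,\omega)\ge1-\varepsilon\},$$
where $\Lambda$ ranges over tests and $\tilde\omega$ over subnormalized states. Let $I^\varepsilon_{\min}(X;B):=D^\varepsilon_{\min}(\rho_{XB}\Vert\rho_X\otimes\rho_B)$. Let $I^\varepsilon_{\min,F}(X;B)$ be the infimum of $D^\varepsilon_{\min,F}(\rho_{XB}\Vert\cdot)$ over product states.

We use two results of [4]. For $0<\gamma<1-\varepsilon$, with a constant $c(\varepsilon,\gamma)$ that does not depend on the states,
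$$R^\varepsilon(\rho_{AB})\le\sup_MI^\varepsilon_{\min,F}(X;B),\qquad D^\varepsilon_{\min,F}\le D^{\varepsilon+\gamma}_{\min}+c(\varepsilon,\gamma).\tag{4}$$

## III. One-Shot Bounds

In this section $\rho_{AB}$ is arbitrary. Define
$$p(t):=\sup\Big\{\sum_x\operatorname{Tr}[(M_x\otimes\Lambda_x)\rho_{AB}]\;:\;\operatorname{Tr}[\Lambda_x\sigma]\le e^{-t}\text{ for all }x\Big\},\tag{5}$$
where $\{M_x\}$ is a POVM and each $\Lambda_x$ is a test. We write $p_n$ for this nonincreasing function when the state is $\rho_{AB}^{\otimes n}$.

**Proposition 1.** *Let $t\ge0$, and let $N$ be a positive integer.*

1. *Every protocol with yield at least $t$ has $\sqrt F\le\sqrt{p(t-2\ln N)}+1/N$.*
2. *Some protocol with yield at least $t$ has $F\ge p(t+5\ln N)-10/N$.*

*Proof.* **Part 1.** Let $\{M_{k,l}\}$ be Alice's POVM, and let $\{\Lambda_{k|l}\}_k$ be Bob's POVM on message $l$. Then $\sum_{k,l}\operatorname{Tr}[\Lambda_{k|l}\sigma]=d_L$. Call $k$ heavy if $\operatorname{Tr}[\Lambda_{k|l}\sigma]>N^2e^{-t}$ for some $l$. At most $d_Le^t/N^2\le d/N^2$ values are heavy. By Cauchy–Schwarz, they contribute at most $1/N$ to (3), and the other values contribute at most $\sqrt{p(t-2\ln N)}$.

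**Part 2.** As in [4], we use position-based coding [11]. We add a grouping step and a reweighting step, because the fidelity is sensitive to how the success probability varies with the outcome.

Take a feasible point of $p(t+5\ln N)$ with value $a$. Let $w_x$ be the probability of $x$, and let $\beta_x$ be Bob's conditional state. Group the outcomes by the value of $b(x):=\lfloor N\operatorname{Tr}[\Lambda_x\beta_x]\rfloor/N$. There are at most $2N$ groups.

Let $m:=\lceil e^t\rceil\le2e^t$. On outcome $x$, Alice draws $i\in[m]$ uniformly and forms a list $c=(x_1,\dots,x_m)$ with $x_i=x$. She draws the other entries independently from $w$ conditioned on the group of $x$. The list is independent of $i$; let $P(c)$ be its law.

Given $c$, Bob guesses $i$ with the square-root measurement of $\Lambda_{x_1},\dots,\Lambda_{x_m}$. The Hayashi–Nagaoka inequality [12] states that
$$I-(S+T)^{-1/2}S(S+T)^{-1/2}\le(1+\gamma)(I-S)+4T/\gamma$$
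for a test $S$, an operator $T\ge0$, and $\gamma\in(0,1]$. Taking $\gamma=N^{-2}$, his success probability satisfies $s(c,i)\ge b-e$, where
$$e:=N^{-2}+4N^2\sum_{j\ne i}\operatorname{Tr}[\Lambda_{x_j}\beta_{x_i}].$$
The sum of $w_x\beta_x$ over one group is at most $\sigma$. Each trace above therefore has mean at most $2N\cdot N^{-5}e^{-t}$, and so $\mathbb Ee\le17N^{-2}$.

Now fix positive integers $N_c$. Alice draws $j\in[N_c]$ uniformly, sends $L=(c,j)$, and outputs $K=(L,i)$. Bob outputs $L$ together with his guess. The yield is $\ln m$, and
$$\sqrt F=\sum_c\sqrt{P(c)N_c/d_L}\;\bar s_c,\qquad\bar s_c:=\frac1m\sum_i\sqrt{s(c,i)}.$$
Choosing $N_c$ nearly proportional to $P(c)\bar s_c^2$ brings $F$ arbitrarily close to $\mathbb E\bar s_c^2$. Since $\sqrt s\ge\sqrt b-\sqrt e$ and $b\le1$,
$$\mathbb E\bar s_c^2\ge\mathbb Eb-2\,\mathbb E\sqrt e\ge a-(1+2\sqrt{17})/N.$$
The claim follows because $1+2\sqrt{17}<10$. ∎

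**Corollary 1.** *For every POVM on $A$, every positive integer $N$, and $11/N<\varepsilon<1$,*
$$R^\varepsilon(\rho_{AB})\ge I_{\min}^{\varepsilon-11/N}(X;B)-6\ln N.\tag{6}$$

*Proof.* Let $t:=I_{\min}^{\varepsilon-11/N}(X;B)$, attained by a test $\sum_x|x\rangle\langle x|\otimes\Lambda_x$. By Markov's inequality, the outcomes with $\operatorname{Tr}[\Lambda_x\sigma]>Ne^{-t}$ have probability at most $1/N$. Replacing their tests by zero gives $p(t-\ln N)\ge1-\varepsilon+10/N$. Now apply Part 2 of Proposition 1 at $t-6\ln N$. If that number is negative, (6) is trivial. ∎

**Remark 1 (Nonuniform classical–quantum states).** Let $\rho_{XB}$ be any classical–quantum state with $V(X;B)>0$. Apply (6) to $n$ copies with $N=\lceil\sqrt n\rceil$. By the second-order expansion of $D_{\min}^{\varepsilon}$ [13], [14], the right side of (6) equals the right side of (1). The matching upper bound was proved in [4] for all such states, also for two-way protocols. Thus (1) does not require a uniform marginal.

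## IV. The Lagrange Multiplier and the Limit Function

In this section we define the quantities that enter the expansion and establish their properties.

### A. The Lagrange Multiplier

The maximum of $\sum_xw_xf(\omega_x)$ is a concave function of the ensemble average, and $\rho_C$ lies in the relative interior of the state space. A supporting hyperplane at $\rho_C$ gives a Hermitian operator $H$ on $C$ such that
$$\operatorname{Tr}[H\rho_C]=0,\qquad\delta(\omega):=J+\operatorname{Tr}[H\omega]-f(\omega)\ge0\quad\text{for all states }\omega.\tag{7}$$
Multipliers of this kind go back to Holevo [15]. We call $\delta$ the *deficit*. It is continuous and concave, and it vanishes on every member of an optimal ensemble. Set
$$u:=\operatorname{Tr}[\rho_CH^2],\qquad v_\pm:=V_\pm-u.$$

To avoid singular logarithms, define for $n\ge2$
$$\tau_\omega:=(1-\tfrac1n)\mathcal N(\omega)+\tfrac1n\sigma,\qquad\ell_\omega:=\ln\tau_\omega-\ln\sigma-J,\qquad\Delta_\omega:=H-\mathcal N^\dagger(\ell_\omega).$$

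**Lemma 1.** *The following statements hold, with estimates uniform in $\omega$.*

1. *$\Delta_\omega\ge0$, and $\delta(\omega)\le\operatorname{Tr}[\Delta_\omega\omega]\le\delta(\omega)+2/n$.*
2. *$\Vert\ell_\omega\Vert=O(\ln n)$, $\operatorname{Tr}[\mathcal N(\omega)\ell_\omega^2]=\mu(\omega)+o(1)$, and $\operatorname{Tr}\big[\mathcal N(\omega)[\ln\tau_\omega,\ln\sigma]\big]=0$.*
3. *If a sequence of ensembles has averages tending to $\rho_C$ and mean deficits tending to zero, then the distance from its mean values of $\mu$ to $[V_-,V_+]$ tends to zero.*
4. *The operator $H$ in (7) is unique, and $v_-\ge0$.*

*Proof.* For every state $\omega'$,
$$\operatorname{Tr}[\Delta_\omega\omega']=\delta(\omega')+D(\mathcal N(\omega')\Vert\tau_\omega)\ge0.$$
For $\omega'=\omega$, the relative entropy is at most $-\ln(1-1/n)\le2/n$. This proves Part 1.

The norm bound in Part 2 follows from $\sigma/n\le\tau_\omega\le I$. The second moment differs from $\mu((1-\frac1n)\omega+\frac1n\rho_C)$ by $O(n^{-1}\ln^2n)$, and $\mu$ is uniformly continuous. The commutator has zero mean in both $\tau_\omega$ and $\sigma$, and $\mathcal N(\omega)$ is a linear combination of these two.

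Part 3 follows from the compactness noted in Section II-A.

For Part 4, take an optimal POVM of variance $V$, and put
$$L_j:=\sum_xM_x\otimes\mathcal N^\dagger(\ell_{\omega_x}^j),\qquad\Delta:=H-L_1=\sum_xM_x\otimes\Delta_{\omega_x}.$$
Parts 1 and 2 give
$$\Delta\ge0,\quad\Vert\Delta\Vert=O(\ln n),\quad\langle\Omega|\Delta|\Omega\rangle\le2/n,\quad\langle\Omega|L_2|\Omega\rangle\to V.\tag{8}$$
Hence $L_1|\Omega\rangle\to H|\Omega\rangle$. This determines $H$, because $\rho_C>0$. Kadison's inequality $L_1^2\le L_2$ then gives $u\le V$. ∎

If $H=0$, then $f\le J$ everywhere, and $J$ is the Holevo capacity of $\mathcal N$. This is the case that resembles channel coding [6], [7].

### B. The Gaussian Model

Call a Hermitian operator $Q$ on $AC$ *centered* if $\langle\Omega|Q|\Omega\rangle=0$. Its fluctuation on $n$ copies is $Q^{(n)}:=\eta\sum_kQ_k$. On the bosonic Fock space over $\Omega^\perp$, with vacuum $|0\rangle$, define the quadrature $\hat Q:=a^\dagger(Q\Omega)+a(Q\Omega)$. Then $\langle0|\hat Q\hat Q'|0\rangle=\langle\Omega|QQ'|\Omega\rangle$.

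A *Weyl polynomial* $W$ is a formal finite linear combination of products $e^{iQ_1}\cdots e^{iQ_j}$ with centered $Q_1,\dots,Q_j$. Replacing each $Q$ by $Q^{(n)}$ or by $\hat Q$ gives operators $W^{(n)}$ and $\hat W$. The quantum central limit theorem [16] states that
$$\langle\Omega|^{\otimes n}W^{(n)}|\Omega\rangle^{\otimes n}\to\langle0|\hat W|0\rangle.\tag{9}$$

Let $\mathfrak A$ be the von Neumann algebra generated by the operators $e^{i\hat Q}$ with $Q$ acting on $A$ alone. Define $\mathfrak C$ in the same way for $C$. These two algebras commute.

**Definition 1 (Limit function).** A *strategy* is a POVM $\{\Pi_v\}\subset\mathfrak A$ whose outcomes lie in $[v_-,v_+]$. Its outcome $\mathsf v$ has a joint distribution with $\hat H$ in the state $|0\rangle$. We define
$$\Psi(r):=\sup_{\text{strategies}}\Pr\{\hat H+\sqrt{\mathsf v}\,G>r\}.\tag{10}$$

Under every strategy, $\hat H$ is normal with mean zero and variance $u$. The next two lemmas are proved in Appendix A.

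**Lemma 2.** *If $V_->0$, then $\Psi$ is continuous and decreases strictly from one to zero.*

**Lemma 3.** *Let $g$ be bounded and Lipschitz on $\mathbb R\times[v_-,v_+]$. In the state $|\Omega\rangle^{\otimes n}$, let $\mathsf v_n\in[v_-,v_+]$ be the outcome of any POVM on $A^n$, measured together with $H^{(n)}$. Then*
$$\limsup_n\mathbb E\,g(H^{(n)},\mathsf v_n)\le\sup_{\text{strategies}}\mathbb E\,g(\hat H,\mathsf v).$$

### C. Properties of the Limit Function

With the convention $\Phi(s/0):=\mathbf 1\{s>0\}$, define
$$\Psi_0(r):=\max_\pm\Phi\Big(\frac{-r}{\sqrt{V_\pm}}\Big),\qquad\Psi_1(r):=\mathbb E\max_\pm\Phi\Big(\frac{\sqrt u\,G-r}{\sqrt{v_\pm}}\Big).$$
The first is the value of the best constant strategy, and $\Psi_0^{-1}(1-\varepsilon)=\sqrt{V_\varepsilon}\,\Phi^{-1}(\varepsilon)$. The second is the tail of a switched Gaussian convolution [8].

**Theorem 1.** *Suppose that $V_->0$.*

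1. *If $H=0$ or $V_-=V_+$, then $\Psi=\Psi_0$.*
2. *Otherwise, $\Psi_0(r)<\Psi(r)\le\Psi_1(r)$ for every $r$. The second inequality is an equality if and only if $[H,\rho_C]=0$.*

*Proof.* Under the hypothesis of Part 1, either $\hat H$ or $\mathsf v$ is constant, and the claim follows from (10).

For Part 2, note that $\Phi((s-r)/\sqrt v)$ is strictly decreasing in $v$ when $s>r$ and strictly increasing when $s<r$. This gives $\Psi\le\Psi_1$.

Let $Q:=H^T$ act on $A$. Then $\hat Q$ and $\hat H$ are jointly normal, each with variance $u$, and their covariance is
$$c:=\operatorname{Tr}[\sqrt{\rho_C}H\sqrt{\rho_C}H]>0.$$
Given $\hat Q$, the variable $\hat H+\sqrt v\,G$ is normal with mean $c\hat Q/u$ and variance $u-c^2/u+v$. The strategy that picks $v_-$ when $c\hat Q/u>r$, and $v_+$ otherwise, is therefore strictly better than both constant choices. So $\Psi>\Psi_0$. If $[H,\rho_C]=0$, then $c=u$, and this strategy attains $\Psi_1$.

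Conversely, suppose that a sequence of strategies approaches $\Psi_1(r)$. Let $P:=\mathbf 1\{\hat H>r\}$. Let $\Lambda_j\in\mathfrak A$ be the sum of the effects of the $j$th strategy with $v<(v_-+v_+)/2$. Choosing $v$ in the wrong half of the interval loses at least a fixed function of $\hat H$ that is positive for $\hat H\ne r$. Hence the probability of doing so tends to zero, and
$$\Vert(\Lambda_j-P)|0\rangle\Vert^2\le\langle0|\Lambda_j(I-P)+(I-\Lambda_j)P|0\rangle\to0.$$

Now let $Q':=i[H,\rho_C]$, which is centered and acts on $C$. Each $\langle0|\Lambda_j\hat Q'|0\rangle$ is real, so $\langle0|P\hat Q'|0\rangle$ is real. Thus $\langle0|e^{-is\hat Q'}Pe^{is\hat Q'}|0\rangle$ has derivative zero at $s=0$. By the canonical commutation relations, this function equals $\Pr\{\hat H-s\operatorname{Tr}[Q'^2]>r\}$. Since $\hat H$ has a positive density, $Q'=0$. ∎

## V. Second-Order Asymptotics

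In this section $\rho_{AB}$ is separable and $V_->0$. We show that $p_n(nJ+r\sqrt n)\to\Psi(r)$ and then deduce the expansion.

### A. Upper Bound

We first compare Bob's tests with a classical process. Conditioning on earlier outcomes of the POVM in (2) is the idea behind Shor's additivity theorem [17]. Here we need it for tail probabilities rather than for entropies.

Given a state $\omega$ of $C^n$, measure the systems one at a time with $\{E_z\}$, obtaining $Z_1,\dots,Z_n$. Let $\omega_k$ be the state of the $k$th system given $Z_1,\dots,Z_{k-1}$. After step $k$, prepare $\sigma_{Z_k}$, measure the observable $\ell_{\omega_k}$ on it, and call the result $Y_k$. Put $S_k:=Y_1+\dots+Y_k$. We call this the *sequential procedure*.

**Lemma 4.** *If a test $\Lambda$ satisfies $\operatorname{Tr}[\Lambda\sigma^{\otimes n}]\le e^{-nJ-t}$, then*
$$\operatorname{Tr}[\Lambda\,\mathcal N^{\otimes n}(\omega)]\le\Pr\{S_n>t-2n^{2/5}\}+o(1),$$
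*uniformly in $\omega$, $\Lambda$, and $t$.*

*Proof.* Let $P$ be the law of $Z^n$, let $|\sigma_z\rangle$ purify $\sigma_z$, and write $\tau_k:=\tau_{\omega_k}$. For $\zeta\in\mathbb C$, define
$$\Xi(\zeta):=\sum_{z^n}\sqrt{P(z^n)}\,|z^n\rangle\otimes\bigotimes_ke^{\zeta J}\sigma^\zeta\tau_k^{-\zeta}|\sigma_{z_k}\rangle=\sum_ae^{-\zeta a}\,\Xi_a.$$
The last sum runs over finitely many real $a$. The vector $\Xi:=\Xi(0)$ purifies $\mathcal N^{\otimes n}(\omega)$. Let $\mathsf S$ be the observable $\sum_k\ell_{\omega_k}$ on $B^n$, controlled by $z^n$. Its law in $\Xi$ is that of $S_n$.

We need two estimates. First, for $\operatorname{Re}\zeta=1/2$, the $B^n$ marginal of $\Xi(\zeta)$ is at most
$$(1-1/n)^{-n}e^{nJ}\sigma^{\otimes n}\le4e^{nJ}\sigma^{\otimes n}.$$
To see this, sum over $z_n$, use $\mathcal N(\omega_n)\le(1-1/n)^{-1}\tau_n$, and continue backward. Therefore
$$\Vert\sqrt\Lambda\,\Xi(\tfrac12+i\theta)\Vert\le2e^{-t/2}\quad\text{for all real }\theta.\tag{11}$$

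Second, the inner product of the unit vectors $e^{-i\theta\mathsf S}\Xi$ and $\Xi(i\theta)$ is $\mathbb E\prod_k\operatorname{Tr}[\sigma_{Z_k}U_k]$, where
$$U_k:=e^{i\theta(\ln\tau_k-\ln\sigma)}\sigma^{i\theta}\tau_k^{-i\theta}=I+\tfrac{\theta^2}2[\ln\sigma,\ln\tau_k]+O(|\theta|^3\ln^3n).$$
This Taylor bound holds for all real $\theta$, because the three factors are unitary. Each trace has modulus at most one. By Lemma 1, its mean given $Z_1,\dots,Z_{k-1}$ is $1+O(|\theta|^3\ln^3n)$. Telescoping gives
$$\Vert\Upsilon(\theta)\Vert^2=O(n|\theta|^3\ln^3n),\qquad\Upsilon(\theta):=\Xi(i\theta)-e^{-i\theta\mathsf S}\Xi.\tag{12}$$

Fix a smooth $\chi_0:\mathbb R\to[0,1]$ equal to one on $(-\infty,-2]$ and to zero on $[-1,\infty)$. Let $w:=n^{2/5}$, $\chi(a):=\chi_0((a-t)/w)$, and $\Xi_\chi:=\sum_a\chi(a)\Xi_a$.

The function $e^{s/2}\chi_0(s/w)$ and its second derivative have $L^1$ norms $O(e^{-w/2})$. The function therefore equals $\int\varphi_1(\theta)e^{-i\theta s}d\theta$ with $\Vert\varphi_1\Vert_1=O(e^{-w/2})$. It follows that
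$$\Xi_\chi=\int\varphi_1(\theta)\,e^{(1/2+i\theta)t}\,\Xi(\tfrac12+i\theta)\,d\theta,$$
and (11) gives $\Vert\sqrt\Lambda\,\Xi_\chi\Vert=O(e^{-w/2})$.

Next write $\chi_0'(s)=\int\varphi_2(\theta)e^{-i\theta s}d\theta$, where $\varphi_2$ is a Schwartz function. Then
$$\chi_0(s)=\chi_0(0)+i\int\varphi_2(\theta)\,\theta^{-1}(e^{-i\theta s}-1)\,d\theta.$$
Since $\Upsilon(0)=0$, the constant terms cancel in the difference
$$\Xi_\chi-\chi(\mathsf S)\Xi=i\int\varphi_2(\theta)\,\theta^{-1}e^{i\theta t/w}\,\Upsilon(\theta/w)\,d\theta.$$
By (12), this vector has norm $O\big((nw^{-3}\ln^3n)^{1/2}\big)=o(1)$. Altogether,
$$\Vert\sqrt\Lambda\,\Xi\Vert\le\Vert(I-\chi(\mathsf S))\Xi\Vert+o(1)\le\sqrt{\Pr\{S_n>t-2w\}}+o(1).$$
Squaring proves the lemma. ∎

**Proposition 2 (Upper bound).** *For every $r$, $\limsup_np_n(nJ+r\sqrt n)\le\Psi(r)$.*

*Proof.* We first condition on a few random sites, as in correlation rounding [18], [19]. This fixes the variance of the rest of the process. We then use a Lindeberg replacement. Song and Fang [7] replace channel uses by Gaussian increments. Here each increment is replaced by a measurement of $H$ plus a Gaussian increment, which preserves the correlation with Alice's outcome.

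Fix $\gamma>0$ and a feasible point of $p_n(nJ+r\sqrt n)$, with outcome $X$. All estimates below are uniform in this choice. Run the sequential procedure on the conditional state of $C^n$, visiting the sites in an independent, uniformly random order $\pi$. By Lemma 4, the value of the feasible point is at most
$$\Pr\{\eta S_n>r-\gamma\}+o(1).\tag{13}$$

**Step 1: A good event.** Let $\mathcal F_k$ record $X$ together with the sites and results of the first $k$ steps. Let $\mathcal U_k$ be the set of unvisited sites. For $j\in\mathcal U_k$, let $\omega_{j|k}$ be the state of $C_j$ given $\mathcal F_k$. Let $\bar\omega_k$ and $\bar\delta_k$ be the averages of $\omega_{j|k}$ and $\delta(\omega_{j|k})$ over $j\in\mathcal U_k$.

Given $\pi$ alone, the unvisited systems are in the state $\rho_C^{\otimes(n-k)}$. For any observable, its mean in $\bar\omega_k$ is the conditional expectation of its empirical mean on these systems. Hence
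$$\mathbb E\Vert\bar\omega_k-\rho_C\Vert_1=O((n-k)^{-1/2}).\tag{14}$$

Lemma 1 gives $\mathbb E[Y_{k+1}|\mathcal F_k]\le\operatorname{Tr}[H\bar\omega_k]-\bar\delta_k$ and $\mathbb E[Y_{k+1}^2|\mathcal F_k]=O(1)$. Separating the martingale part of $S_l$ and using (14), we find for $l\le n$ that
$$S_l\le-\sum_{k<l}\bar\delta_k+R_l,\qquad\mathbb E|R_l|=O(\sqrt l).\tag{15}$$

The sequence $\bar\delta_k$ is a nonnegative supermartingale. Indeed, by concavity, measuring one site cannot increase the expected deficit of another. Removing a uniformly chosen site does not change the expected average.

Let $m:=\lceil n^{4/5}\rceil$ and $\mathcal E:=\{\bar\delta_m\le n^{-1/10}\}$. By (15), outside an event of probability $o(1)$, the inequality $\eta S_n>r-\gamma$ implies $\sum_{k<n}\bar\delta_k\le n^{3/5}$. In that case $\bar\delta_k\le n^{-1/5}$ for some $k<m$. Optional stopping at the first such $k$ and Markov's inequality give
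$$\Pr\{\min_{k<m}\bar\delta_k\le n^{-1/5},\ \bar\delta_m>n^{-1/10}\}\le n^{-1/10}.$$
Also $\Pr\{\eta S_m>\gamma\}=o(1)$, again by (15).

Choose a smooth nondecreasing $\chi$ that vanishes up to $r-3\gamma$ and equals one from $r-2\gamma$ on. We have shown that (13) is at most
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\chi(\eta(S_n-S_m))\big]+o(1).\tag{16}$$

Put $\mu_j:=\mu(\omega_{j|m})$, and let $\bar\mu$ be its average over $j\in\mathcal U_m$. Let $\mathsf v$ be the point of $[v_-,v_+]$ nearest to $\bar\mu-u$. It is $\mathcal F_m$-measurable. By (14) and Part 3 of Lemma 1,
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,|\bar\mu-u-\mathsf v|\big]=o(1).\tag{17}$$

**Step 2: Replacement.** Let $g(s,\nu):=\mathbb E\chi(s+\sqrt\nu\,G)$ for $\nu\ge0$, and let primes denote derivatives in $s$. All derivatives of $g$ are bounded, $g'\ge0$, and $\partial_\nu g=g''/2$.

For $m\le k\le n$, *experiment $k$* runs $k$ steps of the procedure and then measures $H$ on every unvisited site $j$, with result $h_j$. Set
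$$T_k:=\eta\Big(S_k-S_m+\sum_{j\in\mathcal U_k}h_j\Big),\qquad\nu_k:=\frac{n-k}n\,\mathsf v,\qquad e_k:=\mathbb E[\mathbf 1_{\mathcal E}\,g(T_k,\nu_k)].$$
Then $e_n$ is the expectation in (16).

Experiments $k$ and $k+1$ differ only at the site $j=\pi_{k+1}$. Operations on different sites commute, so this site may be treated last. Let $T$ be the part common to $T_k$ and $T_{k+1}$. Write $\omega:=\omega_{j|k}$, and let $\tilde\omega$ be the state of $C_j$ given $\mathcal F_k$, $\pi$, and the results $h_i$ for $i\in\mathcal U_{k+1}$. Taylor expansion at $(T,\nu_{k+1})$ gives
$$e_{k+1}-e_k=\mathbb E\,\mathbf 1_{\mathcal E}\Big[-\eta g'\operatorname{Tr}[\tilde\omega\Delta_\omega]+\frac{g''}{2n}\big(\operatorname{Tr}[\mathcal N(\tilde\omega)\ell_\omega^2]-h_j^2-\mathsf v\big)\Big]+O(\eta^3\ln^3n),\tag{18}$$
where the expectation is taken in experiment $k$. The first term is nonpositive, because $g'\ge0$ and $\Delta_\omega\ge0$.

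Given $\mathcal F_m$ and $\pi$, both $\omega$ and $\tilde\omega$ are random states with mean $\omega_{j|m}$. Any random state $\omega'$ with this mean satisfies, by (7),
$$\mathbb E\,D(\mathcal N(\omega')\Vert\mathcal N(\omega_{j|m}))=\mathbb Ef(\omega')-f(\omega_{j|m})\le\delta(\omega_{j|m}).$$
Given $\mathcal F_m$, the site $j$ is uniform on $\mathcal U_m$. Pinsker's inequality therefore yields
$$\mathbb E\big[\mathbf 1_{\mathcal E}\Vert\mathcal N(\omega')-\mathcal N(\omega_{j|m})\Vert_1\big]\le\sqrt2\,n^{-1/20}\qquad\text{for }\omega'\in\{\omega,\tilde\omega\}.$$
Since $\Vert\ell_\omega^2\Vert=O(\ln^2n)$, we may replace $\operatorname{Tr}[\mathcal N(\tilde\omega)\ell_\omega^2]$ in (18) by $\operatorname{Tr}[\mathcal N(\omega)\ell_\omega^2]$. By Part 2 of Lemma 1 and uniform continuity, we may then replace it by $\mu_j$. We may also evaluate $g''$ at $(T_k,\nu_{k+1})$. Each change costs $o(1/n)$, uniformly in $k$.

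The factor $\mathbf 1_{\mathcal E}\,g''(T_k,\nu_{k+1})$ is determined by $\mathcal F_k$ and $(h_i)_{i\in\mathcal U_k}$. Given these data, $j$ is uniform on $\mathcal U_k$. So $\mu_j$ and $h_j^2$ can be replaced by their averages over $\mathcal U_k$.

In $L^1$, these averages are within $O((n-k)^{-1/2})$ of $\bar\mu$ and $u$, respectively. For the first, $\mathcal U_k$ is a uniformly random subset of $\mathcal U_m$ given $\mathcal F_m$. For the second, the $h_i$ are i.i.d. given $\pi$. Together with (17), this gives
$$e_{k+1}-e_k\le\frac1n\Big(o(1)+O\big((n-k)^{-1/2}\big)\Big).$$
Summing over $k$, we obtain $e_n\le e_m+o(1)$.

**Step 3: The limit.** Since $m=o(n)$,
$$e_m\le\mathbb E\,g(H^{(n-m)},\mathsf v)+o(1),$$
where $H^{(n-m)}$ is measured on the sites in $\mathcal U_m$. Fix $\pi_1,\dots,\pi_m$. Then $\mathsf v$ is the outcome of a POVM on $A^nC_{\pi_1}\cdots C_{\pi_m}$. The $m$ visited pairs $AC$ are initially independent of the others, so they act as an ancilla. Thus $\mathsf v$ is the outcome of a POVM on Alice's systems in $\mathcal U_m$.

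Lemma 3 now gives $\limsup_ne_m\le\Psi(r-3\gamma)$. Let $\gamma\to0$ and use Lemma 2. ∎

### B. Lower Bound

**Proposition 3 (Lower bound).** *For every $r$, $\liminf_np_n(nJ+r\sqrt n)\ge\Psi(r)$.*

*Proof.* Alice will first approximate a strategy to obtain $v$, and then measure every copy with an optimal POVM of variance $u+v$. We begin with the second stage.

Let $t:=nJ+r\sqrt n$. Fix a smooth function $\chi(s)=\int\tilde\chi(\theta)e^{i\theta s}d\theta$ with values in $[0,1]$ and compact support in $(r,\infty)$.

**Step 1: Bob's tests.** Fix $v\in[v_-,v_+]$ and an optimal POVM $\{M_x\}$ of variance $u+v$. Abbreviate $\tau_x:=\tau_{\omega_x}$ and $\ell_x:=\ell_{\omega_x}$. Define
$$U_x(\theta):=e^{-i\eta\theta J}\tau_x^{i\eta\theta}\sigma^{-i\eta\theta},\qquad T:=\int\tilde\chi(\theta)\bigotimes_kU_{x_k}(\theta)\,d\theta,$$
where $T$ depends on $x^n$. If $\bigotimes_k\tau_{x_k}=\sum_ae^aP_a$ and $\sigma^{\otimes n}=\sum_be^bP_b'$ are spectral decompositions, then $T=\sum_{a,b}\chi(\eta(a-b-nJ))P_aP'_b$. Only pairs with $b<a-t$ contribute, and so
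$$\operatorname{Tr}[T^\dagger T\sigma^{\otimes n}]=\sum_{a,b}\chi(\eta(a-b-nJ))^2\,e^b\operatorname{Tr}[P_aP'_b]\le e^{-t}.$$
Using functional calculus, let $\Lambda_{x^n}:=\min\{I,2T^\dagger T\}$. Then
$$\operatorname{Tr}[\Lambda_{x^n}\sigma^{\otimes n}]\le2e^{-t},\qquad\Lambda_{x^n}\ge2T^\dagger T-(T^\dagger T)^2.\tag{19}$$

Acceptance is described on $A^nC^n$ by the test
$$\Gamma_v:=\sum_{x^n}\Big(\bigotimes_kM_{x_k}\Big)\otimes(\mathcal N^\dagger)^{\otimes n}(\Lambda_{x^n}).$$
Put $g_v(s):=\mathbb E\,\chi(s+\sqrt v\,G)^2$. We claim that, for every Weyl polynomial $W$,
$$\liminf_n\;\langle\Omega|^{\otimes n}W^{(n)\dagger}\Gamma_vW^{(n)}|\Omega\rangle^{\otimes n}\ge\langle0|\hat W^\dagger g_v(\hat H)\hat W|0\rangle.\tag{20}$$

Expand $T^\dagger T$ and $(T^\dagger T)^2$ as integrals of $\bigotimes_kR_{x_k}$. Here $R_x$ is $U_x(\theta_1)^\dagger U_x(\theta_2)$ or $U_x(\theta_1)^\dagger U_x(\theta_2)U_x(\theta_3)^\dagger U_x(\theta_4)$. Fix the $\theta_j$, and let $\theta:=\sum_j(-1)^j\theta_j$. For some scalar $c$ depending only on the $\theta_j$,
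$$R_x=e^{i\eta\theta\ell_x}+c\,\eta^2[\ln\tau_x,\ln\sigma]+O(\eta^3\ln^3n).$$
Hence the contraction $\Theta:=\sum_xM_x\otimes\mathcal N^\dagger(R_x)$ satisfies, in the notation of (8),
$$\Theta-e^{i\eta\theta H}=-i\eta\theta\Delta-\frac{\theta^2}{2n}(L_2-H^2)+\frac{1}{n}L'+O(\eta^3\ln^3n).$$
The operator $L'$ collects the commutators. It has norm $O(\ln^2n)$, and $\langle\Omega|L'|\Omega\rangle=0$ by Lemma 1.

Each product of exponentials in $W^{(n)}$ maps $|\Omega\rangle^{\otimes n}$ to a vector $|\xi\rangle^{\otimes n}$ with $\Vert\xi-\Omega\Vert=O(\eta)$. By (8), $\Vert\Delta^{1/2}\xi\Vert=O(\eta\sqrt{\ln n})$. For two such vectors, therefore,
$$\langle\xi|\Theta|\xi'\rangle=\langle\xi|e^{i\eta\theta H}|\xi'\rangle-\frac{\theta^2v}{2n}+o(1/n).$$
The first term on the right tends to one. Taking $n$th powers and using (9), we get
$$\langle\Omega|^{\otimes n}W^{(n)\dagger}\Theta^{\otimes n}W^{(n)}|\Omega\rangle^{\otimes n}\to e^{-\theta^2v/2}\langle0|\hat W^\dagger e^{i\theta\hat H}\hat W|0\rangle.$$
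Now integrate over the $\theta_j$ by dominated convergence. The lower bound in (19) produces the function $\mathbb E(2\chi^2-\chi^4)(s+\sqrt v\,G)$, which is at least $g_v(s)$. This proves (20).

**Step 2: Alice's first measurement.** Fix a strategy $\{\Pi_v\}$ and $\gamma\in(0,1)$. By Kaplansky's density theorem, each $\sqrt{\Pi_v}$ is a strong limit of self-adjoint contractions $\hat W_v$, where the Weyl polynomial $W_v$ involves only operators on $A$. With $\Sigma:=\sum_vW_v^\dagger W_v$, we can thus arrange that
$$\Vert(\hat W_v-\sqrt{\Pi_v})|0\rangle\Vert\le\gamma\ \text{ for all }v,\qquad\Vert(\hat\Sigma-I)|0\rangle\Vert\le\gamma.$$

Alice applies the Kraus operators $\tilde W_v:=W_v^{(n)}\max\{I,\Sigma^{(n)}\}^{-1/2}$. They satisfy $\sum_v\tilde W_v^\dagger\tilde W_v\le I$, and the remaining outcome is assigned the zero test. By (9),
$$\sum_v\big\Vert(\tilde W_v-W_v^{(n)})|\Omega\rangle^{\otimes n}\big\Vert^2=\big\Vert(\sqrt{\Sigma^{(n)}}-I)_+|\Omega\rangle^{\otimes n}\big\Vert^2\le\big\Vert(\Sigma^{(n)}-I)|\Omega\rangle^{\otimes n}\big\Vert^2\le\gamma^2+o(1).$$

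On outcome $v$, the parties use the POVM and tests of Step 1. By (19) and (20),
$$\liminf_np_n(t-\ln2)\ge\sum_v\langle0|\Pi_v\,g_v(\hat H)|0\rangle-O(\gamma)=\mathbb E\,\chi(\hat H+\sqrt{\mathsf v}\,G)^2-O(\gamma).$$
The implied constant depends only on the number of outcomes of the strategy. Let $\gamma\to0$, let $\chi$ increase to the indicator of $(r,\infty)$, and optimize the strategy. The shift by $\ln2$ is removed by monotonicity of $p_n$ and continuity of $\Psi$. ∎

### C. The Second-Order Expansion

**Theorem 2.** *Let $\rho_{AB}$ be a finite-dimensional separable state with $V_->0$. For every $r$, the optimal fidelity of one-way protocols on $\rho_{AB}^{\otimes n}$ with yield at least $nJ+r\sqrt n$ tends to $\Psi(r)$. For every $\varepsilon\in(0,1)$,*
$$R^\varepsilon(\rho_{AB}^{\otimes n})=nJ+\sqrt n\,r_\varepsilon+o(\sqrt n),\qquad r_\varepsilon:=\Psi^{-1}(1-\varepsilon).\tag{21}$$
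*The quantity $\sup_MI^\varepsilon_{\min,F}(X;B^n)$, with $M$ ranging over POVMs on $A^n$, has the same expansion.*

*If $H=0$ or $V_-=V_+$, then $r_\varepsilon=\sqrt{V_\varepsilon}\,\Phi^{-1}(\varepsilon)$. Otherwise, $r_\varepsilon>\sqrt{V_\varepsilon}\,\Phi^{-1}(\varepsilon)$ for every $\varepsilon\in(0,1)$.*

*Proof.* Since $V_->0$, we have $J>0$. By Propositions 2 and 3, $p_n(nJ+r\sqrt n)\to\Psi(r)$. By monotonicity and Lemma 2, this limit is unchanged if the argument is shifted by $O(\ln n)$. Proposition 1 with $N=n$ gives the first claim. Strict monotonicity of $\Psi$ then gives (21).

By (4) and (6), for every sufficiently small $\gamma>0$,
$$R^\varepsilon(\rho_{AB}^{\otimes n})\le\sup_MI^\varepsilon_{\min,F}(X;B^n)\le R^{\varepsilon+\gamma}(\rho_{AB}^{\otimes n})+O(1).$$
Continuity of $r_\varepsilon$ gives the expansion of the middle term. The last two claims follow from Theorem 1. ∎

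**Remark 2 (Failure of the dispersion formula).** If $H\ne0$ and $V_-<V_+$, then $r_{1/2}>0$. In that case no choice of variance, even one depending on $\varepsilon$, puts (21) in the form of (1) for all $\varepsilon$.

## VI. Application to Collective Measurements

In this section we show that the gain in Theorem 2 can require entanglement in Alice's measurement.

Call a POVM on $A^n$ *unentangled* if each of its elements is a sum of $n$-fold tensor products of positive semi-definite operators. This includes measuring the copies one at a time, adaptively and with repeated visits. Let $R^\varepsilon_{\mathrm{un}}$ be the distillable randomness when Alice's POVM is unentangled. Bob remains unrestricted.

**Proposition 4.** *Let $\rho_{AB}$ be separable with $V_->0$, and suppose that $\operatorname{Tr}[H\omega]=0$ whenever $\delta(\omega)=0$. With unentangled measurements, the optimal fidelity at yield at least $nJ+r\sqrt n$ tends to $\Psi_0(r)$. Hence*
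$$R^\varepsilon_{\mathrm{un}}(\rho_{AB}^{\otimes n})=nJ+\sqrt{nV_\varepsilon}\,\Phi^{-1}(\varepsilon)+o(\sqrt n).$$

*Proof.* See Appendix B. ∎

We now construct the example. Let $\mathsf X$ and $\mathsf Z$ be Pauli matrices, and let
$$\kappa(s):=\tfrac12\big[(1+s)\ln(1+s)+(1-s)\ln(1-s)\big]=\sum_{k\ge1}\frac{s^{2k}}{2k(2k-1)}.$$
Define $q\approx0.841$ and $J_1$ by $J_1=q\,\kappa(1/2)=(1-q)\ln2$. Let $C=C_1C_2$ consist of two qubits, with
$$\rho_C=\frac I2\otimes\frac{I+\frac35\mathsf X}2.$$
Let $\mathcal N$ record the outcomes of the POVMs
$$\Big\{\tfrac q2\big(I\pm\tfrac12\mathsf X\big),\ \tfrac{1-q}2(I\pm\mathsf Z)\Big\}\ \text{on }C_1,\qquad\big\{\tfrac12(I\pm\mathsf Z)\big\}\ \text{on }C_2.$$
In the resulting state $\rho_{AB}$, Alice holds two qubits and Bob holds a classical register with eight values.

**Theorem 3.** *For this state and every $\varepsilon\in(0,1)$,*
$$\lim_{n\to\infty}\frac{R^\varepsilon(\rho_{AB}^{\otimes n})-R^\varepsilon_{\mathrm{un}}(\rho_{AB}^{\otimes n})}{\sqrt n}=\Psi_1^{-1}(1-\varepsilon)-\sqrt{V_\varepsilon}\,\Phi^{-1}(\varepsilon)>0.$$
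*At yield at least $nJ$, the optimal fidelity tends to $1/2$ with unentangled measurements. With collective measurements it tends to*
$$\frac12+\frac1{2\pi}\Big(\arctan\sqrt{v_+/u}-\arctan\sqrt{v_-/u}\Big)\approx0.535.\tag{22}$$

*Proof.* Let $f_1$ and $f_2$ be the functions $f$ of the two factors. Let $x$ and $z$ be the means of $\mathsf X$ and $\mathsf Z$ in a qubit state.

Since $\kappa(s)/s^2$ increases strictly with $|s|$,
$$f_1=q\,\kappa(x/2)+(1-q)\kappa(z)\le J_1(x^2+z^2)\le J_1.$$
The value $J_1$ is attained exactly at the four eigenstates of $\mathsf X$ and $\mathsf Z$.

For the second factor, $f_2=\kappa(z)\le\phi(x):=\kappa(\sqrt{1-x^2})$. The function $\phi$, familiar from Wootters' formula [20], is strictly concave. Indeed, it is even, and $-\phi'(x)=y/\sinh y$ for $x=1/\cosh y$ with $y>0$. Its tangent at $x=3/5$ gives
$$f_2\le\kappa(4/5)-\tfrac34(\ln3)\big(x-\tfrac35\big).$$
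Equality holds exactly at the two pure states with $(x,z)=(3/5,\pm4/5)$.

By the classical chain rule, $f(\omega)$ is $f_1$ of the first marginal plus the mean of $f_2$ over the conditional states of $C_2$. Therefore (7) holds with
$$J=J_1+\kappa(4/5),\qquad H=-\tfrac34(\ln3)\,I\otimes\big(\mathsf X-\tfrac35I\big).$$
If the deficit vanishes, the first marginal is pure, so $\omega$ is a product. The states of zero deficit are thus the eight products of the pure states listed above. Their convex hull contains $\rho_C$, which confirms the value of $J$. Each of them has $\operatorname{Tr}[H\omega]=0$.

Direct calculation gives $u=\frac9{25}\ln^23\approx0.4345$, which is also the information variance of the second factor. On a state of zero deficit, $\mu-u$ is then the information variance of the first factor. Its values for $\mathsf Z$ eigenstates and $\mathsf X$ eigenstates are, respectively,
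$$v_-=(1-q)\ln^22-J_1^2\approx0.0642,\qquad v_+=q\big(\tfrac34\ln^2\tfrac32+\tfrac14\ln^22\big)-J_1^2\approx0.1927.$$
Either basis alone gives an optimal ensemble, so these are indeed $v_\pm$.

We have $H\ne0$, $V_-<V_+$, and $[H,\rho_C]=0$. Theorem 1 gives $\Psi=\Psi_1>\Psi_0$, and Theorem 2 and Proposition 4 apply. Finally, (22) is $\Psi_1(0)$, because $\Pr\{\hat H>0>\hat H+\sqrt v\,G\}=\frac1{2\pi}\arctan\sqrt{v/u}$ for constant $v$. ∎

**Remark 3 (Interpretation).** Informally, measuring Alice's second qubits one by one produces a binary symmetric source, and her outcomes say nothing about how many of them disagree with Bob's bits. A gentle joint measurement of $\sum_k\mathsf X_k$ reveals this number on the scale $\sqrt n$. She then measures her first qubits in the low-variance basis if the number is small, and in the high-variance basis if it is large.

**Remark 4 (A noncommuting multiplier).** Replace the second factor of $\rho_C$ by $(I+\frac35\mathsf X+b\mathsf Z)/2$, with $0<b<4/5$. This adds an affine function to $f_2$. The states of zero deficit and the difference $V_+-V_-$ are unchanged, and $H$ acquires the term $-\operatorname{artanh}(b)\,I\otimes(\mathsf Z-bI)$. Since $\operatorname{artanh}(b)/b<\frac54\ln3$, we now have $[H,\rho_C]\neq0$. So the case $\Psi_0<\Psi<\Psi_1$ of Theorem 1 also occurs with $B$ classical.

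## VII. Conclusion

We determined the second-order asymptotics of one-way randomness distillation for separable states with $V_->0$. A quantum sender can probe the fluctuation of one observable and then choose among optimal measurements of different variances, and no protocol does better at this order. For the state of Theorem 3, this gain is unavailable to unentangled measurements.

Several questions remain. When $[H,\rho_C]\ne0$ and $V_-<V_+$, we have the variational formula (10) but no closed form. We have not quantified the $o(\sqrt n)$ remainder. The proof of Proposition 3 does not use separability, and it would be useful to know for which entangled states that lower bound is tight. Two-way protocols are outside our results, and they can already change the first-order rate [10].

## Appendix A: Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Let $T:=\hat H+\sqrt{\mathsf v}\,G$. The limits of $\Psi$ at $\pm\infty$ follow from $\mathbb ET^2\le V_+$. For $\gamma\in(0,1)$, it remains to bound $\Pr\{r<T\le r+\gamma\}$ above by $O(\sqrt\gamma)$ and below by a positive number, uniformly over strategies.

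If $u=0$, both bounds follow from $0<V_-\le\mathsf v\le V_+$. Suppose that $u>0$. The part of the event with $\mathsf v\ge\gamma$ has probability at most $\sqrt\gamma$. On the remaining part, $|\hat H-r|\le\gamma+\sqrt\gamma\,|G|$, which has probability $O(\sqrt\gamma)$. For the lower bound, the event occurs whenever $\hat H$ lies in the middle third of $(r,r+\gamma)$ and $\sqrt{v_+}\,|G|<\gamma/3$. ∎

*Proof of Lemma 3.* This is a compactness argument of the kind used for asymptotic representation theorems in quantum statistics [21].

We first note that $\mathfrak C'=\mathfrak A$. By Araki's duality theorem [22], the commutant of the algebra generated by the Weyl operators of a closed real subspace is generated by the Weyl operators of its symplectic complement. The vectors $Q|\Omega\rangle$ with $Q$ centered on $A$ form a real subspace of dimension $(\dim A)^2-1$, and the same holds for $C$. The two subspaces are symplectically orthogonal, and $\Omega^\perp$ has twice this real dimension. So they are symplectic complements.

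Since $g$ is Lipschitz, we may round $\mathsf v_n$ to a fixed finite grid at an arbitrarily small cost. Let $\{\Pi_v^n\}$ be the resulting POVMs. Pass to a subsequence attaining the limit superior, and fix a free ultrafilter on it. For Weyl polynomials $W_1$ and $W_2$, take the limit of
$$\langle\Omega|^{\otimes n}W_1^{(n)\dagger}\,\Pi_v^n\,W_2^{(n)}|\Omega\rangle^{\otimes n}$$
along the ultrafilter. These limits are positive sesquilinear forms. By (9), their sum over $v$ is $\langle0|\hat W_1^\dagger\hat W_2|0\rangle$.

Every vector of $\Omega^\perp$ has the form $Q|\Omega\rangle$ with $Q$ centered. The vectors $\hat W|0\rangle$ therefore include all coherent states and are dense. Hence the forms define a POVM $\{\Pi_v\}$ on Fock space. For centered $Q$ on $C$, the forms are unchanged when both $W_1$ and $W_2$ are multiplied on the left by $e^{iQ}$. Thus $\Pi_v\in\mathfrak C'=\mathfrak A$, and $\{\Pi_v\}$ is a strategy.

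The joint laws of $(H^{(n)},\mathsf v_n)$ are tight, so they converge weakly along the ultrafilter. Taking $W_1=I$ and $W_2=e^{i\theta H}$ identifies the limit as the law of $(\hat H,\mathsf v)$ under this strategy. ∎

## Appendix B: Proof of Proposition 4

Proposition 1 remains valid when Alice's POVM is required to be unentangled, both in the protocols and in (5), because its proof only post-processes her outcome classically. It is thus enough to show that the restricted version of $p_n(nJ+r\sqrt n)$ tends to $\Psi_0(r)$. The lower bound follows from (20) with $W=I$ and $v=v_\pm$.

For the upper bound, split each POVM element into its product terms. Given the outcome $X$, the state of $C^n$ is then a product $\bigotimes_k\omega_k$, and the variables $Y_k$ of the sequential procedure are independent. By Lemma 4 and continuity of $\Psi_0$, it suffices to show that $\Pr\{\eta S_n>r\}\le\Psi_0(r)+o(1)$ for every $r$.

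Let $\bar\omega$ and $\bar\delta$ be the averages of $\omega_k$ and $\delta(\omega_k)$ over $k$. Put
$$\mathsf m:=\eta\sum_k\operatorname{Tr}[H\omega_k]=\mathbb E[H^{(n)}|X],$$
so that $\mathbb E\mathsf m^2\le u$. Given $X$, the variable $\eta S_n$ has mean at most $\mathsf m-\sqrt n\,\bar\delta$ and variance $O(1)$. By Chebyshev's inequality and (14), we may restrict, at a cost $o(1)$, to the event
$$\mathcal E:=\{\bar\delta\le n^{-1/4},\ \Vert\bar\omega-\rho_C\Vert_1\le n^{-1/4}\}.$$

By the hypothesis and compactness, for every $\gamma>0$ there is a constant $c$ such that $(\operatorname{Tr}[H\omega])^2\le\gamma+c\,\delta(\omega)$ for all states $\omega$. Uniformly on $\mathcal E$, the average of $(\operatorname{Tr}[H\omega_k])^2$ therefore tends to zero. By Part 1 of Lemma 1, so does the average of $\mathbb E[Y_k|X]^2$. This has two consequences.

First, by Parts 2 and 3 of Lemma 1, the conditional variance of $\eta S_n$ is within $o(1)$ of $[V_-,V_+]$. Since $|Y_k|=O(\ln n)$, the Berry–Esseen theorem gives, on $\mathcal E$,
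$$\Pr\{\eta S_n>r\mid X\}\le\Psi_0(r-\mathsf m)+o(1).\tag{23}$$

Second, the conditional variance of $H^{(n)}$ tends to $u$ on $\mathcal E$. Expanding the cumulant generating function at a fixed $\theta>0$ gives, on $\mathcal E$,
$$\mathbb E[e^{\theta H^{(n)}}\mid X]=\exp\big(\theta\mathsf m+\theta^2u/2+o(1)\big).$$
Unconditionally, $\mathbb Ee^{\theta H^{(n)}}\to e^{\theta^2u/2}$. Hence $\limsup_n\mathbb E[\mathbf 1_{\mathcal E}e^{\theta\mathsf m}]\le1$ for every $\theta>0$. It follows that $\Pr\{\mathcal E,\ \mathsf m>\gamma\}\to0$ for every $\gamma>0$.

Combining this with (23) gives $\limsup_n\Pr\{\eta S_n>r\}\le\Psi_0(r-\gamma)$, uniformly over unentangled POVMs. Letting $\gamma\to0$ completes the proof. ∎
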